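# Recurrence of Reinforced Urn Processes and a Characterization of the Blackwell–MacQueen Urn.

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reinforced urn process based on Pitman sequences has a base kernel, which supplies new moves, and updating rules, which decide when old moves are repeated. We ask when the rules can be ignored in deciding recurrence. Among exchangeable rules with finite logarithmic moments, only the Blackwell–MacQueen rules (including their i.i.d. limit) keep every irreducible symmetric periodic kernel on a strip recurrent. They are also the only ones that preserve the transience of every irreducible symmetric kernel whose nonzero entries are bounded below. Any other rule of this class creates a drift on a suitable symmetric kernel, even when it is used at every state. We also show that on $\mathbb Z^d$, $d\ge2$, unbiased Pólya urns with site-dependent masses can give either recurrence or transience. Finally, we find all irreducible birth-and-death kernels without holding whose type is the same under all Pitman rules that produce infinitely many values.

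*Key words:* Reinforced processes, species sampling, Dirichlet process, random environment, recurrence

## 1 Introduction.

The reinforced urn processes of Muliere *et al.* (2000) are random walks whose moves are drawn from Pólya urns, one for each state. Spanò and Muliere [17] replaced these urns by the sampling schemes of Pitman (1995, 1996) and called the result a P-RUP. In their picture a particle travels among islands. On leaving island $x$, it either repeats one of its earlier migrations from $x$ or goes to a new location. An *updating rule* makes this choice without looking at where the earlier migrations lead. A new location lies in island $y$ with probability $K(x,y)$, and we call $K$ the *base kernel*.

The representation theorems of [17], and its construction of priors from excursions, require the process to be recurrent. Proposition 11 of that paper offers a criterion for recurrence in which the rules do not appear. The criterion cannot hold as stated, since it is satisfied by an irreducible transient kernel with the rule that never repeats. The principle behind it is nevertheless plausible. Whatever the rule, each draw from the urn at $x$ has law $K(x,\cdot)$, so a rule seems unable to favour any direction. We prove three results on how far this principle holds.

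(i) Among exchangeable rules with finite logarithmic moments, the principle characterizes the Blackwell–MacQueen urn, and hence the Dirichlet process (Theorem 4). Every other such rule, used at all islands, makes some symmetric periodic kernel on a strip transient, and makes some transient symmetric kernel recurrent. This applies to every two-parameter rule with positive discount.

(ii) Let $K$ be simple random walk on $\mathbb Z^d$, $d\ge2$. By choosing only the total masses of the Pólya urns, site by site, one can obtain either recurrence or transience (Theorem 12).

(iii) Allow all Pitman rules that produce infinitely many locations, exchangeable or not. Then a birth-and-death kernel determines the type if and only if its upward or its downward probabilities are summable (Theorem 14). In particular, non-exchangeable urns can overcome any constant inward drift.

The familiar characterizations of the Blackwell–MacQueen urn prescribe the form of its predictive probabilities; see Zabell (1992) and Lee *et al.* (2013). Closer to ours is that of Poudevigne (2019), who characterizes Dirichlet environments by the independence of the rows of the time-reversed environment. Our hypothesis concerns only whether the walk returns.

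The good behaviour of the Blackwell–MacQueen urn is essentially known. The transience statement is due to Sabot (2011), and related recurrence results are in Keane and Rolles (2002) and Slonim (2024). The new part of (i) is the converse. Bolthausen *et al.* (2003) showed that specially designed environments with zero mean drift can produce a velocity. Here the rule is arbitrary, and only a symmetric kernel can be chosen. We also use the one-dimensional criterion of Solomon (1975), the averaging of Green functions of Kalikow (1981), and the crossing numbers of Harris (1952).

Section 2 fixes the notation. Section 3 states the characterization and treats the Blackwell–MacQueen urn. Sections 4 and 5 prove the converse. Sections 6 and 7 prove (ii) and (iii), and Section 8 lists what remains open.

## 2 Pitman urns and their base kernel.

Let $K$ be an irreducible stochastic matrix on a countable set of islands. A rule, in the sense of Pitman (1995), generates a random partition of the draws from an urn. Two draws lie in the same block when they give the same location. The probability of a given partition of the first $n$ draws is a function $p(\mathbf n)$ of the block sizes in order of appearance. It satisfies $p(\emptyset)=p(1)=1$ and

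$$p(\mathbf n)=\sum_i p(\mathbf n+\mathbf e_i)+p(\mathbf n,1).\tag{1}$$

**Definition 1** *Assign a rule to each island. Independently for each island $x$, generate a partition by its rule, and give the blocks independent labels with law $K(x,\cdot)$. The P-RUP with base kernel $K$ is the walk $X$ whose $m$-th departure from $x$ goes to the label of the $m$-th draw at $x$.*

This is the sequence of islands visited by the process of [17], with $K(x,y)=\nu^x(A_y)$ in the notation used there.

Call a rule *proper* if it a.s. produces infinitely many blocks. With proper rules, every possible label occurs infinitely often in every urn. Hence a.s. either all islands are visited infinitely often, which is the class-recurrence of [17], or all are visited finitely often. The process is *recurrent* or *transient* if the first or the second alternative has probability one.

A rule is *exchangeable* if $p$ is symmetric. The draws from an urn with label distribution $\nu$ are then conditionally i.i.d. from

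$$F=\sum_jP_j\delta_{Y_j}+\Big(1-\sum_jP_j\Big)\nu,$$

where the $Y_j$ are i.i.d. with law $\nu$ and independent of the frequencies $(P_j)$ (Pitman (1996)). With exchangeable rules, $X$ is therefore a Markov chain in a random environment $\omega$, whose rows are independent and have mean $K$. We write $P^\omega$ for its law given $\omega$. If the rules are proper, $\omega$ has the same support as $K$. Changing finitely many rows, without changing their supports, does not affect the type of $P^\omega$. By Kolmogorov's law the process is then either recurrent or transient.

**Definition 2** *An exchangeable rule is regular if $E|\log F(B)|^r<\infty$ for every $r>0$ and every $B$ with $\nu(B)>0$.*

Regular rules are proper. The two-parameter rules with $0\le\sigma<1$ and $\theta>-\sigma$ are regular. Indeed, in stick-breaking order $F(B)\ge P_J$, where $J$ is geometric and independent of $(P_j)$, and $\|\log P_j\|_r=O(j)$.

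The rule of Blackwell and MacQueen (1973), denoted $\mathrm{BM}(\theta)$, is

$$p(n_1,\dots,n_k)=\frac{\theta^k\prod_j(n_j-1)!}{(\theta)_{n_1+\dots+n_k}},$$

where $(\theta)_n$ is the rising factorial. We include $\theta=\infty$, the rule that never repeats. Suppose that each $x$ has a rule $\mathrm{BM}(\alpha_x)$ with $\alpha_x<\infty$, and put $\alpha_e=\alpha_xK(x,y)$ for $e=(x,y)$. The labels then form Pólya sequences. A path with $n_e$ steps along $e$ and $n_x$ departures from $x$ has probability

$$\prod_e(\alpha_e)_{n_e}\Big/\prod_x(\alpha_x)_{n_x}.\tag{2}$$

## 3 The rules that respect symmetric kernels.

**Definition 3** *A kernel is tame if it is symmetric and irreducible, and its nonzero entries are bounded away from zero. A strip kernel is a tame kernel on $\mathbb Z\times\Phi$, with $\Phi$ finite, which is invariant under shifts of the first coordinate and changes that coordinate by at most one. The first coordinate is called the level.*

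The Markov chain with a strip kernel is recurrent, by the Nash-Williams criterion (Lyons and Peres (2016)).

**Theorem 4** *Let $\mathcal R$ be a nonempty set of regular exchangeable rules. The following are equivalent.*

*(i) $\mathcal R=\{\mathrm{BM}(\theta)\}$ for a single $\theta\in(0,\infty]$.*

*(ii) Every P-RUP with a strip kernel and a shift-invariant assignment of rules from $\mathcal R$ is recurrent.*

*(iii) Every P-RUP with a transient tame kernel and rules from $\mathcal R$ is transient.*

*If (i) fails, there is a process as in (ii) whose level tends to $+\infty$ a.s., and a process as in (iii) which is recurrent.*

The main case is that of a single rule, used at every island. The next two propositions show that (i) implies (ii) and (iii). For $\theta=\infty$ the process is the base chain itself, so assume $\theta<\infty$. Both proofs rest on Sabot's observation that (2) behaves well under reversal of paths.

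**Proposition 5** *A P-RUP with a strip kernel and the rule $\mathrm{BM}(\theta)$ at every island is recurrent.*

**Proof.** Define

$$R_n^+=\sum K(x,y)\,\mathbb P_y(\text{level } n+1\text{ is reached before level }0),$$

with the sum over $x$ at level $0$ and $y$ at level $1$. Define $R_n^-$ in the same way for crossings from level $n+1$ to level $0$. By (2), a crossing path, including its entrance step, contributes

$$\theta^{-1}\prod_e(\alpha_e)_{n_e}\Big/\prod_{x\text{ in levels }1,\dots,n}(\theta)_{n_x}.$$

Since $K$ is symmetric, reversal of the path leaves this unchanged. Hence $R_n^+=R_n^-$.

Let $\Omega^\pm$ be the set of environments in which the level tends to $\pm\infty$ with positive probability. By periodicity and a last-exit decomposition, $\lim R_n^\pm>0$ if and only if $\Omega^\pm$ has positive probability. These sets are shift-invariant. By ergodicity, either both are null or both have probability one. In the first case the process is recurrent, so it suffices to show that they are a.s. disjoint.

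Let $f(x)=P_x^\omega(\text{the level tends to }-\infty)$. Choose $C$ such that any two islands of a level are joined by a path that stays within $C$ levels of it. Call a level *good* if all nonzero entries of $\omega$ within $C$ levels of it are at least $\delta$. For small $\delta$, good levels exist a.s. On a good level the values of $f$ are comparable, up to a fixed factor.

If $\omega\in\Omega^+$, then by Lévy's zero-one law $f$ tends to zero along some path that crosses all high levels. So the stationary sequence

$$\mathbf 1\{z\text{ is good}\}\max_{\text{level }z}f$$

tends to zero as $z\to+\infty$. By Poincaré's recurrence theorem it vanishes identically, a.s. on $\Omega^+$. Irreducibility then gives $f\equiv0$, that is, $\omega\notin\Omega^-$. ■

**Proposition 6** *(Sabot (2011)). A P-RUP with a transient tame kernel and the rule $\mathrm{BM}(\theta)$ at every island is transient.*

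**Proof.** We recall Sabot's argument. Since $K$ is transient, there is a unit flow $\phi\ge0$ on directed edges, from an island $o$ to infinity, with $\sum_e\phi_e^2<\infty$. Consider Pólya urns with weights $\alpha'_e=\alpha_e+\phi_e$.

Given a finite connected set $\Lambda\ni o$, merge its complement into one vertex $\partial$, and add an edge of weight $1$ from $\partial$ to $o$. The incoming and outgoing weights now agree at every vertex. By (2), a closed path has the same probability as its reversal has under the reversed weights. Sum this identity over the excursions from $o$ that end with the added edge. Their total probability is $1/\alpha'_o$, the probability that the reversed walk begins with that edge. Thus the walk leaves $\Lambda$ before returning to $o$ with probability at least $1/\alpha'_o$. As $\Lambda$ is arbitrary, the environment with weights $\alpha'$ is transient.

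The rows are Dirichlet vectors of bounded dimension, with parameters in a compact subset of $(0,\infty)$. The squared Hellinger distance between the two laws of row $x$ is therefore at most $C\sum_y\phi_{(x,y)}^2$. By Kakutani's theorem the two laws of $\omega$ are equivalent. ■

## 4 The balance of a finite cell.

The converse starts from a finite experiment. Particles are fed into a symmetric network, and we compare the rates at which they enter and leave at each vertex.

**Definition 7** *A cell is a finite connected simple graph with vertex set $V$, a proper exchangeable rule at each vertex, and positive edge weights $w(u,v)=w(v,u)$ such that*

$$\kappa(u):=1-\sum_vw(u,v)>0\qquad(u\in V).$$

*A new location at $u$ has label $v$ with probability $w(u,v)$, and the exit label $\dagger$ with probability $\kappa(u)$. Let $T(a,b)$ be the probability that the walk started at $a$ draws its first $\dagger$ at $b$. The cell is balanced if*

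$$\sum_a\kappa(a)T(a,b)=\kappa(b)\qquad(b\in V).$$

Since the rules are proper, $\sum_bT(a,b)=1$.

**Proposition 8** *Let $\mathcal R$ be a nonempty set of regular rules. If all cells with rules from $\mathcal R$ are balanced, then $\mathcal R=\{\mathrm{BM}(\theta)\}$ for some $\theta\in(0,\infty]$.*

We may assume that $\mathcal R$ contains a rule $p$ other than $\mathrm{BM}(\infty)$. For $m\ge2$ we have $p(m)=E\sum_jP_j^m>0$. Regularity gives $\max_jP_j<1$ a.s., so $p(1),p(2),\dots$ decreases strictly to zero. Put

$$c_0=1,\qquad c_m=\frac{p(m+1)}{p(m)-p(m+1)}\quad(m\ge1).$$

Let $\bar p$ be any rule in $\mathcal R$, possibly $p$ itself. For $\mathbf n=(n_1,\dots,n_r)$ with sum $N$, put

$$q(\mathbf n)=\frac{N!}{n_1!\cdots n_r!}\,\bar p(\mathbf n,1),$$

with zero parts deleted. In particular $q(\emptyset)=1$. The proposition follows from a recursion for $q$.

**Lemma 9** *Under the hypothesis of Proposition 8, for all $r\ge1$ and $n_1,\dots,n_r\ge1$,*

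$$\Delta(\mathbf n):=\Big(1+\sum_ic_{n_i}\Big)q(\mathbf n)-\sum_ic_{n_i-1}\,q(\mathbf n-\mathbf e_i)=0.\tag{3}$$

**Proof.** *Step 1: a power series.* A *history* from $a$ to $b$ is a finite walk together with a partition of its steps into classes, such that steps in the same class follow the same directed edge. The classes represent locations. The weight of a history is the product of one factor $w(e)$ for each class, and one factor $p_v(\mathbf n_v)$ for each vertex $v$. Here $p_v$ is the rule at $v$, and $\mathbf n_v$ lists the sizes of the classes leaving $v$, with an extra part $1$ when $v=b$.

Let $U(a,b)$ be the sum of these weights. The first $\dagger$ is necessarily a new location, so

$$T(a,b)=U(a,b)\,\kappa(b).$$

Thus $U(a,b)$ is a power series with nonnegative coefficients, in one variable $w(e)$ for each undirected edge. It converges whenever all $\kappa(v)>0$. Balance says that

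$$\sum_a\Big(1-\sum_{e\ni a}w(e)\Big)U(a,b)=1\tag{4}$$

on an open set of weights. All nonconstant coefficients on the left of (4) therefore vanish.

*Step 2: one coefficient.* Take a flower, made of $r$ cycles (the petals) which share only a centre $o$. Petal $i$ has $\ell_i\ge2$ further vertices. The centre has rule $\bar p$, and the other vertices have rule $p$. We compute the coefficient of $\prod_ew(e)$ in (4), with $b=o$.

In a contributing history each edge carries at most one class. So no edge is crossed in both directions, and the walk never turns back. There are $2^r$ choices of direction for the petals. Once these are fixed, there are three cases.

(a) The walk starts at $o$ and makes $n_i\ge1$ turns round petal $i$, for each $i$. Summing over the order of the turns gives $q(\mathbf n)\prod_ip(n_i)^{\ell_i}$.

(b) The walk starts in petal $i$, reaches $o$ after $j$ steps, with $1\le j\le\ell_i$, and continues as in (a). The factor $p(n_i)^{\ell_i}$ is replaced by

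$$\sum_{j=1}^{\ell_i}p(n_i+1)^jp(n_i)^{\ell_i-j}=c_{n_i}\big(p(n_i)^{\ell_i}-p(n_i+1)^{\ell_i}\big).\tag{5}$$

(c) The variable of an edge $e$ of petal $i$ is supplied by the term $-w(e)$ in (4). The walk does not use $e$, so it makes no turn round this petal. The other edges of the petal must all be covered on the initial passage to $o$. Hence $e$ joins $o$ to the starting point, and the petal contributes $p(1)^{\ell_i}=1$.

With sums over vectors $\mathbf n$ of positive integers, we obtain

$$\sum_{\mathbf n}q(\mathbf n)\Big[1+\sum_i\sum_{j=1}^{\ell_i}\Big(\frac{p(n_i+1)}{p(n_i)}\Big)^j\Big]\prod_kp(n_k)^{\ell_k}
=\sum_i\sum_{\mathbf n:\,n_i=1}q(\mathbf n-\mathbf e_i)\prod_kp(n_k)^{\ell_k}.\tag{6}$$

Both sides are finite, because the coefficients of $U$ are finite.

*Step 3: long petals.* Suppose that $\Delta$ is not identically zero for this $r$. The points $(-\log p(n_i))_{i\le r}$ are distinct, and each bounded set contains finitely many of them. We can therefore choose integers $\lambda_i\ge2$ such that

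$$W(\mathbf n)=\prod_ip(n_i)^{\lambda_i}$$

has a unique maximizer $\mathbf n^*$ on $\{\Delta\ne0\}$. Indeed, for $\lambda$ in a compact part of the open orthant, ties occur only on finitely many hyperplanes. Take a rational point off these hyperplanes and rescale it.

The set $E=\{W\ge W(\mathbf n^*)\}$ is finite and is closed under decreasing a coordinate. Outside $E$ we have $W\le W_1$ for some $W_1<W(\mathbf n^*)$.

Put $\ell_i=t\lambda_i$ in (6) and let $t\to\infty$. The bracket is at most $1+\sum_i\ell_i$, and the series converge for $t=1$. So the terms outside $E$ add up to $O(tW_1^t)$. Expanding the terms in $E$ by (5) gives

$$\sum_{\mathbf n\in E}\Delta(\mathbf n)W(\mathbf n)^t=O(tW_1^t).$$

The left side equals $\Delta(\mathbf n^*)W(\mathbf n^*)^t$, which is a contradiction. ■

**Proof of Proposition 8.** By (3), $q(\mathbf n)$ is a function of the $c_m$ with $m\le\max_in_i$. In particular,

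$$q(m+1)=\frac{c_m\,q(m)}{1+c_{m+1}},\qquad q(m+1,1)=\frac{c_m\,q(m,1)+q(m+1)}{1+c_1+c_{m+1}}.$$

First take $\bar p=p$. These formulas show that, for fixed $c_1,\dots,c_m$, the value $p(m+1,1,1)$ is strictly decreasing in $c_{m+1}$. On the other hand, (1) gives

$$p(1,1,1)=3p(2,1,1)+p(1,1,1,1),$$

$$p(m,1,1)=p(m+1,1,1)+2p(m,2,1)+p(m,1,1,1)\qquad(m\ge2).$$

In the $m$-th of these equations, all terms other than $p(m+1,1,1)$ are determined by $c_1,\dots,c_m$. By induction, $c_1$ determines every $c_m$.

Now let $\bar p\in\mathcal R$ be arbitrary. By (3), $c_1$ determines every value $\bar p(\mathbf n,1)$. It then determines all of $\bar p$, by induction on $j$ in

$$\bar p(\mathbf n,j+1)=\bar p(\mathbf n,j)-\sum_i\bar p(\mathbf n+\mathbf e_i,j)-\bar p(\mathbf n,1,j).$$

It remains to exhibit one solution. For $\mathrm{BM}(\theta)$ we have $c_m=m/\theta$ for $m\ge1$, and

$$c_{n_i-1}\,q(\mathbf n-\mathbf e_i)=\frac{n_i}{N}\Big(1+\frac N\theta\Big)q(\mathbf n).$$

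So (3) holds. By uniqueness, every rule in $\mathcal R$ equals $\mathrm{BM}(1/c_1)$. ■

**Remark 1.** For the two-parameter rule,

$$\Delta(1,1)=\frac{4\sigma(1-\sigma)}{(\theta+1)(\theta+2)}.$$

Thus, when $\sigma>0$, some figure of eight is already unbalanced.

## 5 From an unbalanced cell to a drift.

Assume that (i) of Theorem 4 fails. By Proposition 8, some cell with rules from $\mathcal R$ is unbalanced at a vertex $o$. Put $\bar\kappa=\sum_v\kappa(v)$. Choose $h=\mathbf 1_{\{o\}}$ or $h=-\mathbf 1_{\{o\}}$ so that

$$\mu:=\frac1{\bar\kappa}\sum_{a,b}\kappa(a)T(a,b)\big(h(b)-h(a)\big)>0.\tag{7}$$

We shall join many copies of the cell, so that the walk nearly always passes from one copy to an unvisited one.

### 5.1 A transient process on a strip.

The islands are the triples $(z,v,j)\in\mathbb Z\times V\times\{1,\dots,M\}$. Such an island has level $z$, type $v$ and index $j$, and it carries the rule of $v$. A *copy* is a set of the form $\{(z+h(v),v,j):v\in V\}$. The base kernel is the sum of two parts:

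- inside each copy, the weights $w$ of the cell;
- a *shuffle* from $(z,u,j)$ to $(z,v,j')$, with probability $\kappa(u)\kappa(v)/(\bar\kappa M)$.

This is a strip kernel. For each new location we record which part produced it. Let $L=\lfloor M^{1/4}\rfloor$. Until $M$ is fixed, constants depend only on the cell.

**Lemma 10** *For large $M$, the P-RUP started at any island of level $0$ reaches level $-L$ before level $L$ with probability at most $M^{-10}$.*

**Proof.** Call the draw of a new shuffle location a *renewal*. There are a.s. infinitely many renewals. Otherwise the walk would stay in finitely many copies, and some proper urn would be used infinitely often without giving further new shuffles.

Given the past, the destination of a renewal has a type with law $\kappa/\bar\kappa$ and an independent uniform index. Call the renewal a *collision* if this index has occurred before. The $i$-th renewal is a collision with conditional probability at most $i/M$.

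*Stage $i$* is the part of the walk between renewals $i$ and $i+1$, and stage $0$ is the part before the first renewal. Call stage $i\ge1$ *fresh* if renewal $i$ is not a collision. A fresh stage takes place in an untouched copy, and it is a run of the cell with shuffles in the role of $\dagger$. The changes of level in successive fresh stages are therefore i.i.d., with values in $\{-1,0,1\}$ and mean $\mu$.

Let $n=\lceil4L/\mu\rceil$ and $s=22$. Outside an event of probability $O(M^{-11})$, both of the following hold.

(a) Fewer than $s$ of the first $n$ renewals are collisions.

(b) Any $m$ consecutive stages in the list of the first $n$ fresh stages have a total change of level of at least $\mu m/2-\sqrt L$.

Indeed, (a) fails with probability at most $(n^2/M)^s$. By Hoeffding's inequality, (b) fails with probability at most $n^2e^{-\mu\sqrt L}$.

Assume (a) and (b). We bound the descent during a stage that follows a collision $i<n$. Represent each renewal by an arrow, from the copy where it was drawn to the copy of its destination. Each arrow has a well-defined level. During stage $i$ the walk changes copy only along existing arrows. Every copy it visits is thus reached by a chain of distinct arrows $i=i_0,i_1,\dots,i_t$, in which $i_{u+1}$ leaves the copy that $i_u$ enters.

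Suppose that neither $i_u$ nor $i_{u+1}-1$ is a collision. Then $i_u$ is the first entrance to its copy, which is not the starting copy. Arrow $i_{u+1}$ ends a fresh stage in that same copy. Hence $i_{u+1}=i_u+1$.

So, apart from at most $2s$ links, the chain follows runs of consecutive fresh stages. Each exceptional link lowers the level by at most $1$. By (b), each run lowers it by at most $\sqrt L$. The descent during stage $i$ is therefore at most $(2s+1)(\sqrt L+1)$.

Up to renewal $n$, the walk consists of stage $0$, fewer than $s$ stages of this kind, and at most $s$ runs of fresh stages. Its level stays above $-C\sqrt L$, and ends above $\mu(n-s)/2-C\sqrt L$. For large $M$ the first bound exceeds $-L$ and the second exceeds $L$. ■

For $i\in\mathbb Z$, consider the $P^\omega$-probabilities of reaching level $(i-1)L$ before level $(i+1)L$, from the islands of level $iL$. Let $\beta_i$ be the maximum of these probabilities and $1/4$. Put $\rho_i=\beta_i/(1-\beta_i)$. The sequence $(\rho_i)$ is stationary and $1$-dependent.

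**Lemma 11** *For large $M$, $\log\rho_0$ has moments of all orders, and $E\log\rho_0<0$.*

**Proof.** Lemma 10, Markov's inequality and a union bound give

$$\mathbb P(\beta_0>1/4)\le4|V|M^{-9}.$$

Fix an edge $ab$ of the cell with $h(b)=h(a)+1$. For an island $x$ of type $a$, let $B_x$ consist of its neighbour of type $b$ in the same copy. For any other island, let $B_x$ be the set of islands of type $a$ at the same level. Then $K(x,B_x)\ge c>0$, uniformly in $M$.

A walk that always moves into $B_x$ climbs from level $0$ to level $L$, through a fixed sequence of distinct pairs of level and type. Hence

$$1-\beta_0\ge\frac34\prod_{x\text{ in levels }0,\dots,L-1}\omega(x,B_x).$$

The variable $F(B)$ is stochastically increasing in $\nu(B)$. Regularity therefore gives $\|\log\rho_0\|_r\le C_rML$ for every $r\ge1$. By the Cauchy–Schwarz inequality,

$$E\log\rho_0\le-\mathbb P(\beta_0=1/4)\log3+CML\cdot M^{-9/2}.$$

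The right side tends to $-\log3$. ■

Fix such an $M$, and put $\gamma=-E\log\rho_0$. Define $\psi$ on $\mathbb Z$ by $\psi(0)=0$, $\psi(1)=1$ and

$$\psi(i+1)-\psi(i)=\rho_i\big(\psi(i)-\psi(i-1)\big).$$

Let $I_0L,I_1L,\dots$ be the successive different multiples of $L$ visited by the level. By the definition of $\beta_i$, the process $\psi(I_t)$ is a $P^\omega$-submartingale. The ergodic theorem gives $\psi(+\infty)<\infty$ and $\psi(-\infty)=-\infty$. So $\psi(I_t)$ converges to a finite limit, which forces $I_t\to+\infty$.

The level thus tends to $+\infty$ a.s., and (ii) fails.

### 5.2 A recurrent process with a transient base.

Take a rooted binary tree. Replace each edge between generations $g-1$ and $g$ by the part of the strip with levels $0,\dots,\ell_gL$, where $\ell_g=\lceil3(3/2)^g\rceil$. Level $0$ faces the child, so that the drift points to the root. Moves that would leave this piece are replaced by holding.

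In each end level, choose one island and link it to the adjacent tree vertex. The link has a small fixed symmetric weight, taken from the holding probability of that island. This is possible because a shuffle can return to its starting point. The tree vertices hold with their remaining probability, and they all carry one fixed rule from $\mathcal R$.

The resulting kernel is tame. Consider the unit flow that splits equally at each tree vertex and follows one shortest path in each piece. Its energy is at most $C\sum_g2^{-g}\ell_g<\infty$, so the kernel is transient.

In a piece of generation $g$, write $\ell=\ell_g$ and $S_j=\sum_{i=1}^j\log\rho_i$ for $0\le j<\ell$. These variables involve only unmodified rows. Let $Y$ be the sum of $|\log\omega(x,y)|$ over all edges that leave either of the two tree vertices, or an island within $L$ levels of an end. The moments of $Y$ are bounded uniformly in $g$.

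By $1$-dependence, $E|S_j+\gamma j|^{18}\le Cj^9$. Hence, with probability $1-O(\ell^{-2})$,

$$Y\le\ell^{2/3},\qquad\max_{j<\ell}|S_j+\gamma j|\le\ell^{2/3}.\tag{8}$$

Since $\sum_g2^g\ell_g^{-2}<\infty$, a.s. (8) holds in all but finitely many pieces.

Apply optional stopping to $\psi(I_t)$. From level $L$, the walk reaches level $\ell L$ before level $0$ with probability at least $1/\sum_{j<\ell}e^{S_j}$. From level $(\ell-1)L$, it reaches level $0$ before level $\ell L$ with probability at most $e^{S_{\ell-1}}$. From any island of level $\ell L$, it goes to the parent without leaving that level with probability at least $e^{-Y}$. Under (8), it follows that

$$P^\omega_{\rm child}(\text{the parent is reached before a return})\ge\frac{e^{-Y}}{\sum_{j<\ell}e^{S_j}}\ge\ell^{-1}e^{-2\ell^{2/3}},$$

$$P^\omega_{\rm parent}(\text{the child is reached before a return})\le e^{Y+S_{\ell-1}}\le e^{2\ell^{2/3}-\gamma(\ell-1)}.$$

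Watch the walk at the successive different tree vertices that it visits. By these bounds, outside a finite set it steps towards the root with probability at least $2/3$. It is therefore recurrent, and (iii) fails. This completes the proof of Theorem 4. ■

**Remark 2.** Imbalance is an open condition on the weights, so all weights can be taken rational. Both base kernels are then simple random walks on regular multigraphs with loops.

## 6 Unbiased Pólya urns on the lattice.

The kernels of Section 5 were built for a given rule. If the rule may vary from island to island, the same effect occurs on the lattice, with the original urns of Muliere *et al.* (2000).

**Theorem 12** *Let $K$ be simple random walk on $\mathbb Z^d$, $d\ge2$. There are masses $\theta_z\in(0,\infty)$, $z\in\mathbb Z^d$, for which the P-RUP with rules $\mathrm{BM}(\theta_z)$ is recurrent. There are other masses for which it is transient.*

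We use two standard facts.

First, let $g(z)$ be the expected number of visits to $z$ before leaving a finite set. By the matrix-tree theorem (Chaiken (1982)), $g(z)$ is a ratio of two sums of products of transition probabilities. Each product in the denominator has one factor from each row, and each product in the numerator has at most one.

Second, we use the potential kernel $a$ of simple random walk (Lawler and Limic (2010)); for $d\ge3$, $a=G(0)-G$ with $G$ the Green function. It satisfies $a(0)=0$, $Ka-a=\mathbf 1_{\{0\}}$ and $0\le a(z)\le C\log(2+|z|)$, and it equals $1$ at the neighbours of $0$. At graph distance two, $1<a<2$. For $d=2$ the values there are $4/\pi$ and $4-8/\pi$. For $d\ge3$ the lower bound follows from transience, and the upper bound then follows from harmonicity at a neighbour of $0$.

A *pair with direction $e$* consists of a site $x$ with rule $\mathrm{BM}(\theta)$ and its neighbour $y=x+e$ with rule $\mathrm{BM}(2\theta)$. Write $\mathbf v_z=\sum_u\omega(z,u)(u-z)$ for the local drift at $z$.

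**Lemma 13** *There are $\theta$, $R$ and $\beta>0$ with the following property. Suppose that all sites of the ball of radius $R$ about $x$, other than the pair, have rule $\mathrm{BM}(\infty)$. Start the walk outside the ball, and stop it on leaving a finite set that contains the ball. Let $g$ be its Green function, and let $g^0$ be the Green function when the two rows of the pair are replaced by those of $K$. Then, for any rows outside the ball with the same supports as those of $K$,*

$$\big|E'[g(x)\mathbf v_x+g(y)\mathbf v_y]-\beta g^0(x)e\big|\le\frac{\beta g^0(x)}{2\sqrt d},$$

*where $E'$ averages over the two rows of the pair.*

**Proof.** Let $m$ be the smallest nonzero entry of the two rows. Any fixed negative moment of $m$ is bounded for large $\theta$. The matrix-tree theorem gives

$$g\le m^{-2}g^0.\tag{9}$$

Let $\Xi=\omega-K$ on these two rows, and $\Xi=0$ elsewhere. Put

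$$\xi=\sum_u\Xi(x,u)a(u-y),\qquad\eta=\sum_u\Xi(y,u)a(u-x).$$

The values of $a$ given above show that $|\xi|,|\eta|\le1-m$.

Let $G^0$ be the Green matrix of the chain with the two rows replaced. For $u\in\{x,y\}$, consider

$$z\mapsto G^0(u,u)-G^0(z,u)-a(z-u).$$

This function is harmonic in the ball, vanishes at $u$, and is at least $-C\log R$. By the gradient estimate for positive harmonic functions (Lawler and Limic (2010)), it is $O(\log R/R)$ near $x$. Since $K$ is symmetric, $g^0$ is also harmonic in the interior of the ball, so $g^0(y)=g^0(x)(1+O(1/R))$.

The resolvent identity $g=g^0+g\,\Xi\,G^0$ now reads

$$g(x)+\eta g(y)=g^0(x),\qquad g(y)+\xi g(x)=g^0(x),$$

up to errors $O(m^{-2}g^0(x)\log R/R)$. Solving these equations and averaging gives, for large $\theta$,

$$E'[g(x)\mathbf v_x+g(y)\mathbf v_y]=g^0(x)\big(\mathbf b+O(\log R/R)\big),\qquad
\mathbf b=E'\,\frac{(1-\eta)\mathbf v_x+(1-\xi)\mathbf v_y}{1-\xi\eta}.$$

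By symmetry $\mathbf b=\beta e$ for some real $\beta$. It suffices to show that $\beta>0$ for large $\theta$, and then to take $R$ large.

Put $D=\mathbf v_x\cdot e$ and $D'=-\mathbf v_y\cdot e$. The vector $(\eta,D')$ is independent of $(\xi,D)$, and has the same law with $\theta$ replaced by $2\theta$. All four variables are centred, and are $O(\theta^{-1/2})$ in every $L^r$.

For centred linear functions of a Dirichlet row of mass $\theta$, the second moments are those under $K(x,\cdot)$ multiplied by $1/(\theta+1)$. The third moments are multiplied by $2/((\theta+1)(\theta+2))$. Expanding $(1-\xi\eta)^{-1}$ to four terms,

$$\beta=\sum_{j=0}^3\Big\{E[\xi^jD]\,E[\eta^j(1-\eta)]-E[\eta^jD']\,E[\xi^j(1-\xi)]\Big\}+O(\theta^{-4}).$$

The terms $j=0$ and $j=1$ vanish, and the term $j=3$ is $O(\theta^{-4})$. The term $j=2$ equals $C_2C_3/(2\theta^3)+O(\theta^{-4})$, where

$$C_2=\sum_uK(x,u)\big(a(u-y)-1\big)^2>0,\qquad C_3=\frac{1-(a(2e)-1)^2}{2d}>0.$$

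Hence $\beta>0$ for large $\theta$. ■

**Proof of Theorem 12.** Tile $\mathbb Z^d$ by cubes of side $2R+1$. Put a pair at the centre $x$ of each cube, and for the moment give every other site the rule $\mathrm{BM}(\infty)$. Let $f(z)$ be either $|z|$ or $1/|z|$. In each cube away from the origin, choose the direction $e$ of the pair so that

$$e\cdot\nabla f(x)\le-|\nabla f(x)|/\sqrt d.$$

Let $\Lambda$ be a finite union of cubes lying outside a large fixed central box. Start the walk at a corner $z_0$ of one of them, and let $\tau$ be the exit time from $\Lambda$. Then

$$E^\omega_{z_0}f(X_\tau)-f(z_0)=\sum_{z\in\Lambda}g(z)\,(\omega f-f)(z).$$

In the cube with centre $x$, Taylor's formula gives

$$(\omega f-f)(z)=\nabla f(x)\cdot\mathbf v_z+O_R\big(|\nabla f(x)|/|x|\big).$$

In the same cube $g(z)\le C_Rm^{-2}g^0(x)$. This follows from (9), because $g^0$ changes by a factor of at most $2d$ between neighbours in the cube. By Lemma 13, the mean contribution of the cube, given all other rows, is at most

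$$g^0(x)\,|\nabla f(x)|\Big(-\frac{\beta}{2\sqrt d}+\frac{C_R}{|x|}\Big).$$

This is nonpositive if the central box is large enough. Hence $\mathbb E_{z_0}f(X_\tau)\le f(z_0)$.

Let $\Lambda$ increase to the complement of the central box. For $f(z)=|z|$, the inequality shows that the walk hits the box a.s. The complement of the box is connected, so the process is recurrent. For $f(z)=1/|z|$, the box is hit with probability at most $C/|z_0|$. This is less than one for distant $z_0$, so the process is transient.

Finally, replace the infinite masses by finite ones, so large that a.s.

$$\sum_z\max_{u\sim z}\big|\log\big(2d\,\omega(z,u)\big)\big|<\infty,$$

with the sum over the sites concerned. By the matrix-tree theorem, all Green functions change by a factor that is bounded uniformly in the finite set. The type is therefore unchanged. ■

## 7 The role of non-exchangeable rules.

We now ask which kernels are respected by all rules. Let the islands be $0,1,2,\dots$, start the walk at $0$, and put

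$$K(0,1)=1,\qquad K(i,i+1)=u_i,\qquad K(i,i-1)=1-u_i\quad(i\ge1),$$

with $0<u_i<1$. The rules may depend on $i$ and need not be exchangeable.

**Theorem 14**

*(i) If $\sum_iu_i<\infty$, the P-RUP is recurrent for every choice of proper rules. Otherwise it is transient for some choice of proper rules.*

*(ii) If $\sum_i(1-u_i)<\infty$, the P-RUP is transient for every choice of proper rules. Otherwise it is recurrent for some choice of proper rules.*

**Proof.** Let $f_i(z)$ be the number of upward labels in urn $i$ before its $z$-th downward label, with $f_i(0)=0$. These functions are independent. They are a.s. finite, nondecreasing and unbounded. Put $Z_0=z$ and $Z_i=f_i(Z_{i-1})$.

By induction on $i$, the number of steps from $i$ to $i+1$ before the $z$-th return to $0$ is at most $Z_i$, with equality if that return occurs. Hence the $z$-th return occurs if and only if some $Z_i$ is zero.

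*The summable cases.* Each draw from urn $i$ is upward with probability $u_i$. For $z\ge1$, the event $f_i(z)\ge z$ requires $z$ upward labels among the first $2z-1$ draws. By Markov's inequality it has probability at most $2u_i$. If $\sum u_i<\infty$, the sequence $Z_i$ therefore eventually decreases strictly until it reaches zero.

If $\sum(1-u_i)<\infty$, the first draw is upward in all but finitely many urns. Then $Z_i$ never vanishes, provided $z$ is large.

*A family of rules.* Let $\lambda(m,\varepsilon)$ be the Pitman rule whose frequencies, in order of appearance, are $P_{m+1}=1-\varepsilon$ and $P_j=0$ for $j\ne m+1$. Its first $m+1$ draws are new. Each later draw repeats draw $m+1$ with probability $1-\varepsilon$, and is new otherwise. The rule is proper when $\varepsilon>0$.

*Recurrence when $\sum(1-u_i)=\infty$.* Having chosen the rules below $i$, choose an integer $H_i\ge1$ such that $\mathbb P(Z_{i-1}>H_i)\le2^{-i}$ when $Z_0=i$. Give urn $i$ the rule $\lambda(0,2^{-i}/H_i)$.

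Fix $z$. Almost surely, for all large $i$, we have $Z_{i-1}\le H_i$, and the first $H_i$ draws from urn $i$ coincide. Infinitely many of the first draws are downward. Hence some $Z_i$ is zero.

*Transience when $\sum u_i=\infty$.* Split the positive integers into consecutive finite intervals, with $\prod(1-u_i)\le2^{-t}$ over the $t$-th interval. Urn $i$ will have a rule $\lambda(m_i,\varepsilon_i)$. The parameters are chosen in two passes, each working downwards in each interval $(a,b]$. The auxiliary numbers $z_i$ and $H_i$ are local to the interval.

In the first pass, put $z_b=1$. Given $z_i$, choose $m_i$ so that $m_i$ new draws contain at least $z_i$ upward labels with probability at least $1-2^{-i}$. Put $z_{i-1}=m_i+1$. Call $z_a$ the *threshold* of the interval.

In the second pass, let $H_b$ be the threshold of the next interval. Given $H_i$, put $\varepsilon_i=2^{-i}/H_i$, and choose $H_{i-1}$ so that $\mathbb P(f_i(H_{i-1})<H_i)\le2^{-i}$.

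By the Borel–Cantelli lemma, a.s. every sufficiently late interval has the following properties:

- for all $i$ in it, $f_i(z_{i-1})\ge z_i$ and $f_i(H_{i-1})\ge H_i$;
- for some $i$ in it, draws $m_i+1,\dots,m_i+H_i$ are all upward, so that $f_i(z_{i-1})\ge H_i$.

In such an interval, $Z_a\ge z_a$ implies $Z_b\ge H_b$. Thus a sequence that reaches one late threshold reaches all the following ones. Since the $f_i$ are unbounded, this happens for all large $z$. The walk therefore returns to $0$ only finitely often. ■

**Remark 3.** Exchangeable rules cannot achieve this. Suppose that all $u_i\le1/2$, and that the rules are proper and exchangeable. By coupling the labels, $\omega(i,i+1)$ is at most the value it would have for $u_i=1/2$. So the variables $\log\big(\omega(i,i-1)/\omega(i,i+1)\big)$ dominate independent symmetric variables. Their partial sums $S_n$ are then nonnegative infinitely often with probability at least $1/2$. By Kolmogorov's law $\sum_ne^{S_n}=\infty$ a.s., and the process is recurrent. The same argument, applied in both directions, shows that the transient part of Theorem 12 fails for $d=1$.

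## 8 Conclusions.

An updating rule that never looks at labels can still decide whether a reinforced urn process returns. A P-RUP used as a prior for a recurrent chain must therefore be checked with its rules as well as its base measures. Among regular exchangeable rules, only the Blackwell–MacQueen rules preserve the type of all the symmetric kernels in Theorem 4.

Several questions remain open. Theorem 4 does not cover non-exchangeable rules, or rules without logarithmic moments. Our transient strips are periodic, and we do not know whether they can always be replaced by Cayley graphs. Some restriction on the kernels in Theorem 4(ii) is to be expected even for Pólya urns, since critical random environments on recurrent trees can be transient (Pemantle and Peres (1995)). Theorem 12 uses unequal masses, and says nothing about identical urns on $\mathbb Z^2$. Finally, it would be useful to extend the criterion of Theorem 14 from the half-line to trees.
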